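# Hybrid extragradient method for hierarchical variational inequalities without demiclosedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a hierarchical variational inequality with a hemicontinuous, strongly monotone operator in a real Hilbert space. Its feasible set consists of the common solutions of finitely many generalized mixed equilibrium problems, finitely many variational inclusions, a general system of variational inequalities and a fixed point problem. The bifunctions and set-valued operators are monotone, but the single-valued mappings in the constraints need only be norm continuous. Common solutions are assumed to exist and to satisfy the associated Minty inequalities. No Lipschitz continuity, weak continuity or demiclosedness is required of these mappings.

We add to the multistep hybrid extragradient method one running affine inequality, and one projection per iteration onto a stored copy of it. If the step sizes vanish and are not summable, the viscosity weights vanish, and infinitely many copies are kept permanently, however sparsely, then the iterates converge strongly to the solution. For this scheme the storage condition is exact. In infinite dimension, every deterministic rule that always keeps only finitely many copies permanently fails for some continuous firmly quasi-nonexpansive mapping. Without storage, the method fails for a single Lipschitz mapping under every choice of step sizes.

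## 1 Introduction and formulations

### 1.1 Variational inequalities and equilibrium problems

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For a closed convex set $Q$ and a mapping $\Phi$, we write $\mathrm{VI}(Q,\Phi)$ for the set of $x\in Q$ such that
$$\langle \Phi x,y-x\rangle\ge0,\qquad \forall y\in Q.$$
Korpelevich's extragradient method [1] solves this problem for monotone Lipschitz mappings. Extensions to pseudomonotone mappings in infinite dimension, such as [2], also assume sequential weak continuity.

Given $\Theta:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $A:H\to H$, the set $\mathrm{GMEP}(\Theta,\varphi,A)$ consists of the $x\in\operatorname{dom}\varphi$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.$$
We use the following assumption.

**(A)** $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$, and for all $r>0$ and $x\in H$ there is $z\in\operatorname{dom}\varphi$ such that
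$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad \forall y\in C.$$

It holds under the usual conditions on $\Theta$ and $\varphi$; see [3, Proposition 1.1].

### 1.2 General system of variational inequalities

For $F_1,F_2:C\to H$ and $\nu_1,\nu_2>0$, this system asks for $(x,y)\in C\times C$ with
$$\langle\nu_1F_1y+x-y,u-x\rangle\ge0,\qquad \langle\nu_2F_2x+y-x,u-y\rangle\ge0,\qquad\forall u\in C.$$
The first components of its solutions form the fixed point set $\mathrm{GSVI}(G)$ of $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

### 1.3 Hierarchical variational inequalities

A variational inequality is called hierarchical when its feasible set is itself a solution set. The basic method is Yamada's hybrid steepest descent [4]. Ceng et al. [3, Theorem 3.1] proved strong convergence of a multistep version. They assumed inverse-strongly monotone constraint mappings, a strict pseudocontraction $T$, a Lipschitz upper-level operator, and several conditions on the variation of the parameters.

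Results of Maingé [5] and Cegielski [6] cover demicontractive and quasi-nonexpansive mappings, and ask only that the step sizes vanish and are not summable. They retain a hypothesis of *demiclosedness*:
$$x_n\rightharpoonup x,\quad x_n-Tx_n\to0\quad\Longrightarrow\quad Tx=x.$$
Conditions of this type also appear in [7] and in the analysis of Haugazeau's method [8]. In $\mathbb R^n$, the setting of the recent paper [9], demiclosedness follows from continuity. The diagonal method of [10] allows a merely monotone upper level. It requires monotone data with Lipschitz single-valued parts and a summability condition, and it yields weak convergence of averages.

The closest earlier methods that need only closedness in norm are the shrinking projection method [11] and its viscosity version [12]. They add a constraint at every iteration and project exactly onto the intersection of all accumulated constraints. In [12] the upper level is given by a contraction.

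### 1.4 Variational inclusions

For $B:C\to H$ and a maximal monotone $R$ with domain in $C$, let $\mathrm I(B,R)$ be the solution set of $0\in Bx+Rx$. Each constraint above has the form
$$0\in Dx+Wx,\qquad D:H\to H,\quad W\text{ maximal monotone}.\tag{1.1}$$

- For $\mathrm I(B,R)$, take $(D,W)=(BP_C,R)$.
- For the fixed points of $T:C\to C$, take $((I-T)P_C,N_C)$, where $N_C$ is the normal cone. The same applies to $G$.
- For $\mathrm{GMEP}(\Theta,\varphi,A)$, take $D=A$ and, for $x\in\operatorname{dom}\varphi$,
$$Wx=\{w:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$
By (A), $W$ is monotone and $I+rW$ is onto. Hence $W$ is maximal.

We call $p$ a *Minty point* of (1.1) if $\langle w,y-p\rangle\ge0$ whenever $w\in Dy+Wy$. All solutions are Minty points if $D+W$ is monotone, or if $W=N_C$ and $D$ is pseudomonotone on $C$. For a fixed point $p$ of $T$, the condition reads $\langle y-Ty,y-p\rangle\ge0$ for $y\in C$. It therefore holds for pseudocontractive and for demicontractive mappings.

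### 1.5 Problem to be considered

**Problem 1.1** Assume that

(i) $F:H\to H$ is hemicontinuous and $\eta$-strongly monotone, $S:H\to H$ is nonexpansive, $\mu>0$ and $0\le\gamma<\mu\eta$;

(ii) for $1\le k\le M$ and $1\le i\le N$, the pair $(\Theta_k,\varphi_k)$ satisfies (A), and $R_i$ is maximal monotone with domain in $C$;

(iii) $A_k:H\to H$, $B_i,F_1,F_2:C\to H$ and $T:C\to C$ are continuous;

(iv) the set
$$\Omega=\bigcap_{k=1}^M\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\mathrm{GSVI}(G)\cap\operatorname{Fix}(T)$$
is nonempty, and its elements are Minty points of the corresponding $m=M+N+2$ inclusions $(D_j,W_j)$.

Find $x^*\in \mathrm{VI}(\Omega,\mu F-\gamma S)$.

Section 3 gives a strongly convergent method for this problem. It sums the inequalities produced by its own steps and occasionally stores the resulting half-space. It never projects onto an intersection, and the number of stored half-spaces may grow arbitrarily slowly. Section 4 shows that for this method the number cannot stay bounded, even if the half-spaces are selected adaptively.

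The aggregation of inequalities is borrowed from bundle methods [13], and the normalization of the upper-level step from [14]. The new points are the use of sparse copies of the aggregate in place of demiclosedness, and the matching lower bound.

## 2 Preliminaries

A mapping $T$ is *$\xi$-demicontractive*, with $0\le\xi<1$, if
$$\|Tx-p\|^2\le\|x-p\|^2+\xi\|x-Tx\|^2$$
for all $x$ and all $p\in\operatorname{Fix}(T)$. It is *firmly quasi-nonexpansive* if $\langle Tx-x,p-x\rangle\ge\|Tx-x\|^2$ for all such $x$ and $p$.

**Lemma 2.1** [15]

(i) If $\Phi:H\to H$ is hemicontinuous and strongly monotone, then $\mathrm{VI}(Q,\Phi)$ is a singleton for every nonempty closed convex $Q$.

(ii) A monotone mapping defined on all of $H$ is bounded near each point.

(iii) A maximal monotone $W$ has a closed graph and nonexpansive resolvents. Moreover, $(I+tW)^{-1}x$ converges to the projection of $x$ onto $\overline{\operatorname{dom}W}$ as $t\downarrow0$.

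(iv) If $U$ is nonexpansive on a closed convex set, then $I-U$ is demiclosed at zero.

**Definition 2.1** Let $\Omega\neq\emptyset$ and $U_n:H\to H$. We consider the following conditions, in which $n_k\to\infty$.

- **(U1)** There is $\rho>0$ with $\|U_nx-p\|^2\le\|x-p\|^2-\rho\|x-U_nx\|^2$ for all $n$, all $x\in H$ and all $p\in\Omega$.
- **(U2)** If $u_k\to u$ and $u_k-U_{n_k}u_k\to0$, then $u\in\Omega$.
- **(U2w)** If $u_k\rightharpoonup u$ and $u_k-U_{n_k}u_k\to0$, then $u\in\Omega$.

**Remark 2.1** Conditions (U1) and (U2) make $\Omega$ closed and convex. Indeed, the inequality in (U1) is affine in $p$, so it holds on the closed convex hull of $\Omega$. For $p$ in this hull, taking $x=p$ gives $U_np=p$, and then $p\in\Omega$ by (U2).

The next lemma combines Tseng's line search [16] with a separating projection of Solodov–Svaiter type [17].

**Lemma 2.2** In (1.1), let $D$ be continuous and put $J_tx=(I+tW)^{-1}(x-tDx)$.

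(i) $\|J_sx-J_tx\|\le|1-s/t|\,\|x-J_tx\|$ for $s,t>0$.

(ii) For each $x$ there is a largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$t\|Dx-DJ_tx\|\le\tfrac12\|x-J_tx\|.\tag{2.1}$$

For this $t$, put $y=J_tx$ and $w=x-y-t(Dx-Dy)$. Define $\Pi x=x$ if $y=x$, and otherwise
$$\Pi x=x-\frac{\langle w,x-y\rangle}{\|w\|^2}\,w.$$

(iii) $\|\Pi x-p\|^2\le\|x-p\|^2-\|x-\Pi x\|^2$ for every Minty point $p$.

(iv) If $x_k\to x$ and $x_k-\Pi x_k\to0$, then $x$ solves (1.1).

*Proof* For $y=J_tx$ we have $(x-y)/t-Dx\in Wy$. Hence
$$y=(I+sW)^{-1}\big(y+(s/t)(x-y)-sDx\big),$$
and (i) follows from nonexpansivity of the resolvent. The same inclusion and the closedness of the graph give
$$x_k\to x,\quad J_{t_k}x_k\to x,\quad (x_k-J_{t_k}x_k)/t_k\to0\quad\Longrightarrow\quad 0\in Dx+Wx.\tag{2.2}$$

Suppose (2.1) fails for all $t=2^{-k}$, so that $\|x-J_tx\|/t<2\|Dx-DJ_tx\|$. By Lemma 2.1(iii), $J_tx$ converges as $t\downarrow0$, so the right side is bounded. Thus $J_tx\to x$, and the right side tends to zero. By (2.2), $x$ is a solution. But then $J_tx=x$ and (2.1) holds. This contradiction proves (ii).

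Next, $w\in t(D+W)y$, and (2.1) gives $\langle w,x-y\rangle\ge\frac12\|x-y\|^2$ and $\|w\|\le\frac32\|x-y\|$. So $\Pi x$ is the projection of $x$ onto $\{u:\langle w,u-y\rangle\le0\}$, which contains all Minty points. This proves (iii), and also $\|x-\Pi x\|\ge\frac13\|x-y\|$.

For (iv), let $t_k$ be the accepted step at $x_k$. The last inequality gives $x_k-J_{t_k}x_k\to0$. If $t_k=1$ infinitely often, apply (2.2). Otherwise $y_k'=J_{2t_k}x_k\to x$ by (i). Since $2t_k$ was rejected,
$$\|x_k-y_k'\|/(2t_k)<2\|Dx_k-Dy_k'\|\to0,$$
and (2.2) applies again. ∎

The last two lemmas are used only in Section 4.

**Lemma 2.3** Let $x_n$ be distinct points with no strongly convergent subsequence, and let $\langle h_n,p-x_n\rangle>\|h_n\|^2$ for all $n$. Then there is a continuous firmly quasi-nonexpansive $T:H\to H$ with $\operatorname{Fix}(T)=\{p\}$ and $Tx_n=x_n+h_n$.

*Proof* Choose disjoint closed balls $B(x_n,r_n)$, with $r_n\to0$, on which $\langle h_n,p-x\rangle>\|h_n\|^2$. They form a locally finite family and do not contain $p$. On the $n$th ball put
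$$h(x)=\theta h_n+(1-\theta)(p-x),\qquad\theta=1-\|x-x_n\|/r_n,$$
and put $h(x)=p-x$ elsewhere. Then $h$ is continuous, and $\langle h(x),p-x\rangle\ge\|h(x)\|^2$ by convexity. The left side is positive for $x\ne p$. Take $T=I+h$. ∎

**Lemma 2.4** For each $\varepsilon>0$, every infinite-dimensional Hilbert space contains a sequence $(b_j)_{j\ge1}$ with
$$\|b_j\|\uparrow\varepsilon,\qquad b_j\rightharpoonup0,\qquad b_{j+1}-b_j\to0,\qquad\langle b_j,b_{j+1}-b_j\rangle>0.$$

*Proof* It suffices to work in $L^2(\mathbb R)$. The functions $g_t(s)=\pi^{-1/4}e^{-(s-t)^2/2}$ satisfy $\langle g_t,g_{t'}\rangle=e^{-(t-t')^2/4}$, and $g_t\rightharpoonup0$ as $t\to\infty$. Put $t_j=\sum_{k\le j}1/k$ and
$$b_j=\varepsilon\exp\Big(-\sum_{k>j}k^{-2}\Big)g_{t_j}.$$
Then $\langle b_j,b_{j+1}\rangle=\|b_j\|^2\exp\big(3/(4(j+1)^2)\big)$, and all four properties follow. ∎

## 3 Algorithms and convergence results

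We first treat general mappings $U_n$ and then specialize to Problem 1.1.

**Algorithm 3.1** Let $F,S,\mu,\gamma$ be as in Problem 1.1(i), let $V:H\to H$ be nonexpansive, and let $U_n$ satisfy (U1). Take $\lambda_n\in(0,1]$, $\alpha_n\in[0,1]$ and $K\in(0,\infty)$. If $F$ is Lipschitz, $K=\infty$ is also allowed.

Start from $x_0\in H$, $\ell_0=0$ and $I_0=\emptyset$. For $n\ge0$, compute
$$
\begin{cases}
y_n=U_nx_n,\\
z_n=P_{Q_k}y_n,\ \text{ where }k\in I_n\text{ maximizes }\operatorname{dist}(y_n,Q_k)\quad(z_n=y_n\text{ if }I_n=\emptyset),\\
f_n=\mu Fz_n-\gamma\big(\alpha_nVx_n+(1-\alpha_n)Sx_n\big),\\
x_{n+1}=z_n-s_nf_n,\qquad s_n=\lambda_n/\theta_n,\qquad\theta_n=\max\{1,\|f_n\|/K\}.
\end{cases}\tag{3.1}
$$
Then put $\Delta_n=\rho\|x_n-y_n\|^2+\|y_n-z_n\|^2$ and
$$\ell_{n+1}(w)=\ell_n(w)+\|z_n-w\|^2-\|x_n-w\|^2+\Delta_n,\qquad Q_{n+1}=\{w:\ell_{n+1}(w)\le0\}.\tag{3.2}$$
Finally, choose any set $I_{n+1}\subset I_n\cup\{n+1\}$.

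The function $\ell_n$ is affine, so it is represented by one vector and one number. The projection in (3.1) is therefore explicit. The set $I_n$ lists the half-spaces in storage, and those kept permanently are indexed by
$$I_\infty=\{k:k\in I_n\text{ for all }n\ge k\}.$$
For instance, $I_n=J\cap\{1,\dots,n\}$ gives $I_\infty=J$, for an arbitrarily sparse set $J$.

**Theorem 3.1** In Algorithm 3.1, suppose that
$$\lambda_n\to0,\qquad\sum_n\lambda_n=\infty,\qquad\alpha_n\to0,\tag{3.3}$$
and that one of the following holds:

(a) condition (U2) is satisfied and $I_\infty$ is infinite;

(b) condition (U2w) is satisfied.

Then $x_n$ converges strongly to the unique point $x^*$ of $\mathrm{VI}(\Omega,\mu F-\gamma S)$.

*Proof* Put $\Phi=\mu F-\gamma S$ and $\sigma=\mu\eta-\gamma>0$. The mapping $\Phi$ is hemicontinuous and $\sigma$-strongly monotone. By Remark 2.1 and Lemma 2.1(i), $x^*$ exists and is unique. Below, $c$ denotes constants independent of $n$.

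*Step 1. Basic relations.* Let $p\in\Omega$. If $p\in Q_k$ for all $k\in I_n$, then (U1) and the projection inequality give
$$\|z_n-p\|^2+\Delta_n\le\|x_n-p\|^2,\tag{3.4}$$
that is, $\ell_{n+1}(p)\le\ell_n(p)$. By induction, $\Omega\subset Q_k$ for all $k$. So the algorithm is well defined and (3.4) always holds.

Suppose $K=\infty$ and $F$ is $\kappa$-Lipschitz. Then (3.4) yields
$$\|x_{n+1}-x^*\|\le\Big(\sqrt{1-2\lambda_n\mu\eta+\lambda_n^2\mu^2\kappa^2}+\lambda_n\gamma\Big)\|x_n-x^*\|+c\lambda_n.$$
The factor in parentheses is eventually at most $1-\sigma\lambda_n/2$. Hence $x_n$, $z_n$ and $f_n$ are bounded, and the same sequence is generated with a large finite $K$. We may thus assume $K<\infty$, so that $s_n\|f_n\|\le K\lambda_n$.

For $w\in H$, define
$$\psi_n(w)=\lambda_n^{-1}\big(2s_n\langle f_n,z_n-w\rangle-s_n^2\|f_n\|^2+\Delta_n\big).$$
Expanding $\|z_n-s_nf_n-w\|^2$ gives the identity
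$$\|x_{n+1}-w\|^2-\|x_n-w\|^2+\lambda_n\psi_n(w)=\ell_{n+1}(w)-\ell_n(w).\tag{3.5}$$

Let $Q=\bigcap_{k\in I_\infty}Q_k$ in case (a), and $Q=\Omega$ in case (b). In both cases $Q$ is closed and convex and contains $\Omega$. Let $q$ be the unique point of $\mathrm{VI}(Q,\Phi)$.

*Step 2. Along any subsequence with $\limsup\psi_n(q)\le0$, we have $\Delta_n\to0$ and $x_n\to q$.*

By Lemma 2.1(ii), there is $r>0$ such that $\|\Phi u\|\le c$ when $\|u-q\|\le r$. Apply monotonicity to $z$ and $u=q+r\Phi z/\|\Phi z\|$. This gives
$$\langle\Phi z,z-q\rangle\ge r\|\Phi z\|-c(\|z-q\|+r),$$
which is also true when $\Phi z=0$. Strong monotonicity gives
$$\langle\Phi z,z-q\rangle\ge\sigma\|z-q\|^2-c\|z-q\|.$$
Moreover, $f_n-\Phi z_n=\gamma(Sz_n-Sx_n)+\gamma\alpha_n(Sx_n-Vx_n)$ and $\|x_n-z_n\|\le c\sqrt{\Delta_n}$. Therefore
$$\|f_n-\Phi z_n\|\le c\sqrt{\Delta_n}+c\alpha_n(1+\|z_n-q\|).\tag{3.6}$$
Add the two lower bounds and use (3.6), $\alpha_n\to0$ and Young's inequality. For large $n$ we obtain
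$$2\langle f_n,z_n-q\rangle\ge r\|f_n\|+\tfrac\sigma2\|z_n-q\|^2-c(1+\Delta_n).\tag{3.7}$$
By the definition of $\psi_n$, we also have
$$\psi_n(q)\ge\frac{2\langle f_n,z_n-q\rangle}{\theta_n}+\frac{\Delta_n}{\lambda_n}-K^2\lambda_n.\tag{3.8}$$

Now restrict $n$ to the subsequence. Since $\theta_n\ge1$, (3.7) and (3.8) show that $(\lambda_n^{-1}-c)\Delta_n$ is bounded above. Thus $\Delta_n\to0$.

If $\|f_n\|\to\infty$ along a further subsequence, the same inequalities give $\liminf\psi_n(q)\ge rK>0$ along it, which is impossible. Hence $\theta_n$ is bounded, and (3.8) gives $\limsup\langle f_n,z_n-q\rangle\le0$. By (3.7), $z_n$ is bounded. Then (3.6) and strong monotonicity imply
$$\limsup\big(\sigma\|z_n-q\|^2+\langle\Phi q,z_n-q\rangle\big)\le0.\tag{3.9}$$

The sequences $x_n,y_n,z_n$ have the same weak cluster points, and these lie in $Q$. In case (b) this is (U2w). In case (a) it holds because
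$$\operatorname{dist}(y_n,Q_k)\le\|y_n-z_n\|\to0\qquad\text{for each }k\in I_\infty.$$
Since $q\in\mathrm{VI}(Q,\Phi)$, it follows that $\liminf\langle\Phi q,z_n-q\rangle\ge0$. By (3.9), $z_n\to q$, and hence $x_n\to q$.

*Step 3. We show that $q=x^*$.* Only case (a) needs an argument. For $k\in I_\infty$ we have $\ell_k(q)\le0$. Summing (3.5) gives
$$\sum_{n<k}\lambda_n\psi_n(q)\le\|x_0-q\|^2,\qquad k\in I_\infty.$$
Since $I_\infty$ is infinite and $\sum\lambda_n=\infty$, we have $\liminf\psi_n(q)\le0$. Step 2 provides a subsequence along which $x_n\to q$ *in norm* and $x_n-U_nx_n\to0$. By (U2), $q\in\Omega$. As $\Omega\subset Q$, the point $q$ belongs to $\mathrm{VI}(\Omega,\Phi)$. Thus $q=x^*$.

*Step 4. We show that $x_n\to x^*$.* By (3.4) and (3.5),
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\lambda_n\psi_n(x^*),\qquad\|x_{n+1}-x^*\|\le\|x_n-x^*\|+K\lambda_n.$$
Fix $\varepsilon>0$. By Steps 2 and 3, there are $\delta>0$ and $n_0$ such that $\psi_n(x^*)\ge\delta$ whenever $n\ge n_0$ and $\|x_n-x^*\|\ge\varepsilon$. Increase $n_0$ so that $K\lambda_n\le\varepsilon$ for $n\ge n_0$.

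Since $\sum\lambda_n=\infty$, some $n\ge n_0$ satisfies $\|x_n-x^*\|<\varepsilon$. The two inequalities above then keep every later iterate within $2\varepsilon$ of $x^*$. ∎

We now apply the theorem to Problem 1.1.

**Algorithm 3.2** Let $\Pi_j$ be the mapping of Lemma 2.2 for the pair $(D_j,W_j)$, and let $0\le\beta_n\le b<1$. Run Algorithm 3.1 with
$$U_n=\beta_nI+(1-\beta_n)\Pi_m\cdots\Pi_1,\qquad\rho=1/m.$$

**Corollary 3.1** Under the assumptions of Problem 1.1, let (3.3) hold and let $I_\infty$ be infinite. Then Algorithm 3.2 converges strongly to the unique solution of Problem 1.1.

*Proof* Put $x^0=x$ and $x^j=\Pi_jx^{j-1}$. For $p\in\Omega$, Lemma 2.2(iii) gives
$$\|x-p\|^2-\|x^m-p\|^2\ge\sum_{j=1}^m\|x^j-x^{j-1}\|^2\ge\frac1m\|x-x^m\|^2.\tag{3.10}$$
Convexity of the squared norm now yields (U1).

Suppose $u_k\to u$ and $u_k-U_{n_k}u_k\to0$. Then $u_k-u_k^m\to0$, so (3.10) gives $u_k^j-u_k^{j-1}\to0$ for every $j$. Hence every $u_k^j$ tends to $u$, and $u\in\Omega$ by Lemma 2.2(iv). Thus (U2) holds, and Theorem 3.1(a) applies. ∎

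For inverse-strongly monotone data, the steps of [3] can be kept unchanged.

**Algorithm 3.3** In Problem 1.1, let $M\ge1$ and let $A_k,B_i,F_1,F_2$ be inverse-strongly monotone. Let $\nu_j$ be less than twice the constant of $F_j$, and let $T$ be continuous and $\xi$-demicontractive.

Let $\Lambda_n$ be the product of the forward–backward mappings $J_t$ of the $M$ equilibrium problems, followed by those of the $N$ inclusions. Each step $t$ stays in a fixed compact subinterval of $(0,2\zeta)$, where $\zeta$ is the corresponding inverse-strong monotonicity constant.

Take $\beta_n\in[a,b]\subset(0,1)$ and $\gamma_n,\delta_n\ge0$ with
$$\beta_n+\gamma_n+\delta_n=1,\qquad(\gamma_n+\delta_n)\xi\le\gamma_n,\qquad\liminf\delta_n>0.$$
Run Algorithm 3.1 with $\rho=a$ and
$$U_n=\beta_nI+\gamma_nG\Lambda_n+\delta_nTG\Lambda_n.$$

**Corollary 3.2** Let (3.3) hold. If $I_\infty$ is infinite, or if $I-T$ is demiclosed at zero, then Algorithm 3.3 converges strongly to the solution of Problem 1.1.

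*Proof* Write $U_n=\beta_nI+(1-\beta_n)\Psi_n$, where
$$\Psi_n=T_nG\Lambda_n,\qquad T_n=I+\frac{\delta_n}{1-\beta_n}(T-I).$$
Since $\delta_n/(1-\beta_n)\le1-\xi$, the mapping $T_n$ is quasi-nonexpansive.

The other factors of $\Psi_n$ are compositions of averaged mappings. They are therefore averaged, with constants bounded away from one [15]. So each such factor $Y$ satisfies
$$\|Yx-p\|^2\le\|x-p\|^2-\rho_0\|x-Yx\|^2,\qquad p\in\Omega,$$
for a fixed $\rho_0>0$. In particular $\Psi_n$ does not increase distances to points of $\Omega$, and Lemma 2.9(b) of [3], the identity for the squared norm of a convex combination, gives (U1) with $\rho=a$.

Let $u_k$ be bounded with $u_k-U_{n_k}u_k\to0$. Then $u_k-\Psi_{n_k}u_k\to0$. As in (3.10), the displacement under each averaged factor tends to zero. Hence so does the displacement under $T_{n_k}$, and therefore under $T$.

By Lemma 2.2(i), the variable forward–backward steps may be replaced by fixed ones. Lemma 2.1(iv) then shows that a weak limit of $u_k$ satisfies the first $m-1$ constraints. It is a fixed point of $T$ if the convergence is strong, or if $I-T$ is demiclosed. This verifies (U2) and (U2w), respectively. Apply Theorem 3.1. ∎

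**Remark 3.1** With Lipschitz $F$, $K=\infty$ and $I_n=\emptyset$, Algorithm 3.3 is the iteration of [3]. For a strict pseudocontraction $T$, the mapping $I-T$ is demiclosed. So Corollary 3.2 contains conclusions (b) and (c) of [3, Theorem 3.1] for $\gamma<\mu\eta$, without any condition on the variation of the parameters. This special case, like Theorem 3.1(b), is of a known type [5, 6]. The main contribution is case (a).

We do not claim the estimate $\|x_{n+1}-x_n\|=o(\alpha_n)$ of [3] under our weaker conditions. The hypotheses of [3] also admit $\gamma=\mu\eta$, but the uniqueness asserted there can then fail: take $F=S=I$ and $\mu=\gamma=1$.

## 4 Necessity of the stored half-spaces

Consider Algorithm 3.1 with
$$x_0=0,\quad F=I,\quad\mu=1,\quad S=V=0,\quad K=\infty,\quad\rho=1,\quad U_n=\beta_nI+(1-\beta_n)T.\tag{4.1}$$
Then $x_{n+1}=(1-\lambda_n)z_n$. If $T$ is continuous and firmly quasi-nonexpansive, has a fixed point, and $\sup\beta_n<1$, then (U1) and (U2) hold with $\Omega=\operatorname{Fix}(T)$.

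A *storage rule* determines $I_{n+1}$, and breaks ties in (3.1), as a deterministic function of $x_0,Tx_0,\dots,x_n,Tx_n$. We call it *forgetful* if $I_\infty$ is finite for all vectors supplied as values of $T$ for which the iteration is defined. Every rule with bounded $|I_n|$ is forgetful. So is every prescribed schedule with finite $I_\infty$, including sliding windows that eventually discard each index.

**Theorem 4.1** Let $H$ be infinite-dimensional. Fix $\beta_n\in[0,b]$ with $b<1$, and $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

For every forgetful storage rule, there is a continuous firmly quasi-nonexpansive $T:H\to H$ with exactly one fixed point $p$ and the following property. The sequence generated with (4.1) converges weakly to a point different from $p$ and has no strongly convergent subsequence.

*Proof* We choose the values $Tx_n$ as the algorithm runs, following the resisting oracle technique [18], and extend $T$ at the end. The choices are organized as in a priority argument.

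*Step 1. The values of $T$.* Take a unit vector $e$ and mutually orthogonal infinite-dimensional closed subspaces $E_1,E_2,\dots$ of $e^\perp$. Let $E$ be the closed span of $e$ and these subspaces. Arrange that there is also an orthonormal sequence $(u_n)$ in $E^\perp$. Put $p=3e$.

A *target* is a point $a\in E$ with $\langle a,e\rangle=1$ and $\|a-e\|\le1$. The set
$$\Sigma(a)=\{w\in E:\langle a,w-a\rangle\ge0\}$$
contains $a$ and $p$, but not $0$. At step $n$ we select a target $a$ and declare $Tx_n=x_n+h_n$, where
$$h_n=\tfrac12(P_{\Sigma(a)}x_n-x_n)+\tfrac14d_nu_n,\qquad d_n=\operatorname{dist}(x_n,\Sigma(a)).$$

By induction, $x_n$ and the gradients of $\ell_0,\dots,\ell_n$ lie in the span of the previously used targets and $u_0,\dots,u_{n-1}$. Hence
$$\langle x_{n+1},u_n\rangle=(1-\lambda_n)(1-\beta_n)d_n/4.$$
Since $d_0>0$, it follows inductively that $x_{n+1}\notin E$, that $d_{n+1}>0$, and that the iterates are distinct. Also,
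$$\langle h_n,w-x_n\rangle\ge\tfrac12d_n^2>\tfrac5{16}d_n^2=\|h_n\|^2,\qquad w\in\Sigma(a).\tag{4.2}$$
In particular, every $Q_k$ contains $p$, so the iteration is defined.

*Step 2. Two estimates.* Call $a$ *admissible at time $n$* if $\ell_n(a)\le0$ and $a\in Q_k$ for all $k\in I_n$. Suppose an admissible target $a$ is used at step $n$. By (4.2), inequality (3.4) holds with $a$ in place of $p$. So $a$ remains admissible at time $n+1$.

Since $\|x_n-y_n\|\ge(1-b)d_n/2$, we have
$$\langle a,a-z_n\rangle\le\sqrt2\,(d_n+\|x_n-z_n\|)\le c_0\sqrt{\Delta_n},$$
where $c_0$ depends only on $b$. With $c=c_0^2+2$, it follows that
$$
\begin{aligned}
\|x_{n+1}-a\|^2&\le(1-\lambda_n)^2\big(\|x_n-a\|^2-\Delta_n\big)+2c_0\lambda_n(1-\lambda_n)\sqrt{\Delta_n}+2\lambda_n^2\\
&\le(1-\lambda_n)\|x_n-a\|^2+c\lambda_n^2.
\end{aligned}\tag{4.3}
$$
Thus, while $a$ is used from time $n_1$ on,
$$\|x_n-a\|^2\le\max\Big\{\|x_{n_1}-a\|^2,\ c\sup_{k\ge n_1}\lambda_k\Big\}.\tag{4.4}$$
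If $a$ is used forever, (4.3) gives $x_n\to a$.

Next, put $\lambda_k'=\lambda_k/(1-\lambda_k)$, $L_n=\sum_{k<n}\lambda_k'$ and $\bar x_n=L_n^{-1}\sum_{k<n}\lambda_k'x_{k+1}$. Since $z_k=(1+\lambda_k')x_{k+1}$ and $x_0=0$, (3.2) gives
$$\ell_n(w)-\ell_n(a)=-2\langle x_n+L_n\bar x_n,\,w-a\rangle.\tag{4.5}$$

*Step 3. Selection of the targets.* We maintain a finite list of *levels* $0,\dots,L$. Level $i$ has a centre $a_i$ and a tolerance $\varepsilon_i$. Level $L$ is *active*, and its centre is the current target. The other levels are *waiting*. Initially $L=0$, $a_0=e$ and $\varepsilon_0=1/2$.

When a level $i\ge1$ is opened, it receives an unused subspace $E_l$, a counter $j=1$, and a sequence $(b_j)\subset E_l$ from Lemma 2.4 with $\varepsilon=\varepsilon_{i-1}$. Its centre and its successor are
$$a_i=a_{i-1}+b_j,\qquad a_i^+=a_{i-1}+b_{j+1}.$$
We have $\langle a_i,a_i^+-a_i\rangle=\langle b_j,b_{j+1}-b_j\rangle>0$. So, on opening the level and whenever its counter changes, we can choose $0<\varepsilon_i\le\min\{\varepsilon_{i-1}/5,1/j\}$ such that
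$$\langle x,a_i^+-a\rangle\ge0\qquad\text{for all }x,a\in B(a_i,5\varepsilon_i).\tag{4.6}$$
For $i<L$ we then have
$$\|a_L-a_i\|\le\varepsilon_i+\dots+\varepsilon_{L-1}\le2\varepsilon_i.\tag{4.7}$$
In particular, all centres are targets.

After each step, at the new time $n$, we apply the first applicable rule below. If neither applies, the list is unchanged.

- **(R1)** Suppose some waiting level $i\ge1$ has none of its *blockers*, defined in (R2), left in storage. Take the least such $i$, delete all later levels, increase its counter by one, and make it active. We say that level $i$ *advances*.
- **(R2)** Suppose $x_n,\bar x_n\in B(a_L,\varepsilon_L)$ and $c\lambda_k\le\varepsilon_L^2$ for all $k\ge n$. Then level $L$ starts waiting, and level $L+1$ is opened. If $L\ge1$, the blockers of level $L$ are the half-spaces stored at this time that do not contain $a_L^+$.

*Step 4. All targets used are admissible, and*
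$$\|x_n-a_i\|\le5\varepsilon_i\quad\text{for every waiting level }i.\tag{4.8}$$

We prove both assertions by induction on time. The initial target $e$ is admissible, and by Step 2 admissibility needs checking only when the target changes.

Suppose a level is opened. The previous target is admissible, and all existing functions $\ell_k$ are constant along the unused subspace. So the new target is admissible.

Suppose level $i$ advances at time $n$, having waited since time $n_1$. For $n_1\le k\le n$, the points $x_k$ and $\bar x_k$ lie in $B(a_i,5\varepsilon_i)$, by (R2), (4.8) and convexity. By (4.7), so does the target $a$ used at step $k-1$, and $\ell_k(a)\le0$. Hence (4.5) and (4.6) give $\ell_k(a_i^+)\le0$. Thus $\ell_n(a_i^+)\le0$, and all half-spaces created since $n_1$ contain $a_i^+$. The older stored half-spaces that excluded $a_i^+$ have been discarded. So $a_i^+$ is admissible.

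To prove (4.8), let level $L\ge1$ become active at time $n_1$. If it was just opened, then $\|x_{n_1}-a_L\|\le2\varepsilon_{L-1}$. If it advanced, then (4.8) puts $x_{n_1}$ within $\varepsilon_{L-1}$ of its old centre, and the centre moved by at most $2\varepsilon_{L-1}$. In both cases, (4.4) gives
$$\|x_n-a_L\|\le3\varepsilon_{L-1}$$
up to and including the next time a rule is applied. Together with (4.7), this proves (4.8).

*Step 5. Some level advances infinitely often.* Suppose not. An active level that is left undisturbed eventually meets the conditions of (R2), because $x_n$ and $\bar x_n$ converge to its centre. By induction on $i$, each level $i$ therefore waits forever from some time $t_i$ on. For $i\ge1$, at least one of its finitely many blockers stays in storage forever, and its index is at most $t_i$.

Every half-space stored at time $t_i$ contains $a_i$. It also contains $a_i+E_l$, where $E_l$ is the unused subspace then assigned to level $i+1$. So it is not a blocker of level $i+1$. The permanent blockers of successive levels therefore have strictly increasing indices, and $I_\infty$ is infinite. This contradicts forgetfulness.

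*Step 6. Conclusion.* Let $i$ be the least level that advances infinitely often. From some time on it is never deleted, the centre $a_{i-1}$ is constant, and the counter $j=j(n)$ tends to infinity.

While level $i$ waits, $\|x_n-a_i\|\le5/j$ by (4.8). When it advances to the counter value $j$,
$$\|x_n-a_i\|\le\frac5{j-1}+\|b_j-b_{j-1}\|,$$
and (4.4) controls the distance while it remains active. Consequently,
$$x_n-a_{i-1}-b_{j(n)}\to0.$$
So $x_n\rightharpoonup a_{i-1}\neq p$, and $\|x_n-a_{i-1}\|$ has a positive limit. Hence no subsequence converges strongly.

By (4.2) and Lemma 2.3, the declared values extend to a mapping $T$ with the required properties. Since the rule is deterministic, the algorithm applied to this $T$ reproduces the run. ∎

**Corollary 4.1** Let $H$ be infinite-dimensional and let the sets $I_n$ be prescribed in advance. Algorithm 3.1 converges strongly for all data satisfying (U1), (U2) and (3.3) if and only if $I_\infty$ is infinite.

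*Proof* Combine Theorems 3.1(a) and 4.1. ∎

The mapping in Theorem 4.1 depends on the parameters and is only shown to be continuous. Without storage, one Lipschitz mapping defeats all parameter choices. The construction is suggested by the classical fact that the complement of an open convex set in Hilbert space can lack nearest points.

**Example 4.1** Let $H=\mathbb R\times L^2(0,1)$. For $x=(\xi,y)$, put
$$g(x)=\Big(1+\int_0^1t\,y(t)^2\,dt\Big)^{1/2}-\xi,\qquad Z=\{x:g(x)\ge0\},\qquad p=(3,\,1-t).$$
The function $g$ is convex. Its gradient $\nu(x)$ is Lipschitz, with $1\le\|\nu(x)\|\le\sqrt2$. Let $\theta(x)=\max\{0,1-|g(x)|\}$, and define
$$Y(x)v=v-\theta(x)\frac{\langle v,\nu(x)\rangle}{\|\nu(x)\|^2}\,\nu(x),\qquad Tx=x+\frac{Y(x)(p-x)}{2(1+\|p-x\|)}.$$
The mapping $T-I$ is a product of bounded Lipschitz functions, so $T$ is Lipschitz. Since $Y(x)$ is self-adjoint with $0\le Y(x)\le I$, we have $\langle Tx-x,p-x\rangle\ge\|Tx-x\|^2$.

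We check that $\operatorname{Fix}(T)=\{p\}$. A fixed point $x\ne p$ must have $g(x)=0$, so that $\xi\ge1$, and $p-x$ must be parallel to $\nu(x)$. By convexity, $\langle\nu(x),p-x\rangle\le g(p)<0$. Hence $x-p=s\xi\,\nu(x)$ for some $s>0$. In coordinates,
$$\xi=\frac3{1+s},\qquad(1-st)\,y(t)=1-t.$$
For $s>1$, this $y$ is not square integrable. For $s\le1$, we have $0\le y\le1$, so $g(x)\le\sqrt{3/2}-3/2<0$. Both cases are impossible.

Now let $x\in Z$ and $\tau\in[0,1]$. Since $1-\theta(x)\le g(x)$, convexity gives
$$g\big(x+\tau(Tx-x)\big)\ge g(x)-\tfrac{\sqrt2}2\big(1-\theta(x)\big)\ge0.$$
Also $g(\tau x)\ge\tau g(x)\ge0$. Therefore every sequence
$$x_0=0,\qquad x_{n+1}=(1-\lambda_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big),\qquad\lambda_n,\beta_n\in[0,1],$$
stays in $Z$. As $g(p)<-\sqrt2$ and $g$ is $\sqrt2$-Lipschitz, $\|x_n-p\|>1$ for all $n$.

This is the iteration of [3] with $F=I$, $\mu=1$, $S=V=0$ and the other constraints trivial. It fails for every choice of coefficients, including adaptive ones. By contrast, Algorithm 3.1 converges to $p$ under (3.3) if $\sup\beta_n<1$ and $I_\infty$ is infinite.

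**Example 4.2** Haugazeau's method [8] can also fail for continuous firmly quasi-nonexpansive mappings. Starting from $x_0=0$, it takes $x_{n+1}$ to be the point of least norm in
$$\{w:\langle x_n,w-x_n\rangle\ge0\}\cap\{w:\langle Tx_n-x_n,w-Tx_n\rangle\ge0\}.$$
Let $e$ be a unit vector and $p=3e$. Take $(b_n)\subset e^\perp$ from Lemma 2.4 with $\varepsilon=1$, and put $x_n=e+b_n$ for $n\ge1$.

The half-space $C_n=\{w:\langle x_{n+1},w-x_{n+1}\rangle\ge0\}$ contains $p$ in its interior. It excludes $x_n$, because $\|x_n\|<\|x_{n+1}\|$. By Lemma 2.3, there is a continuous firmly quasi-nonexpansive $T$ with $\operatorname{Fix}(T)=\{p\}$ and $Tx_n=P_{C_n}x_n$.

The point $x_{n+1}$ has least norm in $C_n$ and satisfies $\langle x_n,x_{n+1}-x_n\rangle\ge0$. So $(x_n)$ is the Haugazeau sequence of $T$. It converges weakly to $e\ne p$.

**Remark 4.1** Theorem 3.1(a) and Corollary 3.1 remove the demiclosedness and Lipschitz hypotheses of [3, 5]. Compared with [11, 12], they replace the exact projection onto a growing intersection by one half-space projection. They also allow arbitrarily sparse storage and a non-Lipschitz $F$. Theorem 4.1 is a lower bound for Algorithm 3.1; we do not claim it for every conceivable method with bounded memory.
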